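\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Err}{\mathrm{Err}}

\title{A Sharp Damping Threshold for Iterative Pruning\\ of Neural Networks with $\ell_q$-Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pruning aims to delete most weights of a trained network at little cost in accuracy. For $0<q\le1$, a neuron with weight vector $w$ always has an $m$-sparse approximation with error of order $\norm{w}_q m^{1/2-1/q}$, however correlated its inputs are. We ask whether the standard iterative method, which deletes one weight at a time and refits the others, finds such an approximation. We settle this for Optimal Brain Surgeon with Hessian damping $\lambda>0$. For inputs of norm at most one, it attains this optimal rate uniformly in the width if and only if $\lambda>q^2/(4-4q)$. Below the threshold its worst-case error does not tend to zero with $m$, and we determine the exact exponent of its dependence on the width. For $\lambda\ge1/4$ the same law holds for iterative magnitude pruning, which therefore gains a factor $\sqrt m$ over one-shot magnitude pruning above the threshold. We also show that one linear constraint on the refitting step removes the threshold. The resulting algorithm is rate-optimal for all $q\le1$ at once and has a certified stopping rule.
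\end{abstract}

\section{Introduction}

Large neural networks can often be pruned heavily with little loss. Many of the most accurate pruning methods are iterative: they delete a weight, let the surviving weights compensate, and repeat. Optimal Brain Surgeon (OBS) \cite{hassibi} deletes the weight that is cheapest to compensate for, and iterative magnitude pruning (IMP) \cite{han,frankle} deletes the smallest weights. Applied neuron by neuron with a damped Hessian, OBS underlies much of post-training compression \cite{dong,obc,sparsegpt}. In statistics the same idea is called backward elimination.

Yang, Wang, Ding and Yang \cite{yang} proposed to measure compressibility by the $\ell_q$-norm of the weights. They showed that each neuron can be reduced to $m$ inputs with an error of order $m^{1/2-1/q}$ that does not depend on the width. This rate comes from sparse linear approximation \cite{devore,gao,wang}, and it can be reached by keeping the largest weights and applying Maurey's sampling argument \cite{pisier} to the rest. For their own magnitude-based procedure, the bound in \cite{yang} is only $m^{1-1/q}$. The first problem they leave open is to develop an iterative procedure that knows when to stop.

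Forward greedy methods have convergence rates for arbitrary dictionaries \cite{devore,bcdd}, and this has been used to motivate pruning by forward selection \cite{ye}. Much less is known about the backward methods. Couvreur and Bresler \cite{couvreur} and Ament and Gomes \cite{ament} prove exact recovery when the features are linearly independent and the target is sufficiently close to an exactly sparse one. Elesedy et al.\ \cite{elesedy} analyze IMP in linear models under conditions on the feature covariance. Wu et al.\ \cite{wu} prove local convergence of an iterated form of OBS when a sparse minimizer exists. Dong et al.\ \cite{dong} bound the error of a network by the errors incurred in its layers. None of these results says how large the error will be for a soft-sparse neuron with arbitrary inputs.

In this paper we determine that error in the worst case. It is governed by the damping, which is usually regarded as a numerical safeguard. Each damping level $\lambda$ has a critical exponent
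\[
q_\lambda=\frac{2}{1+\sqrt{1+1/\lambda}}<1 .
\]
OBS is rate-optimal on every $\ell_q$-ball with $q<q_\lambda$, and it has no width-independent rate on any $\ell_q$-ball with $q>q_\lambda$. Thus the range $q<1$ proposed in \cite{yang} is essential for this algorithm: no fixed damping gives a rate on the $\ell_1$-ball. The proof shows that failure comes from refitting steps that inflate the surviving weights. We then give a variant that prevents this, and whose guarantee is essentially best possible for each individual weight vector.

\section{Problem formulation}\label{sec:form}

As in \cite{yang}, a pre-trained network with a $\rho$-Lipschitz activation $\sigma$ is given by
\[
f_j^{(0)}=x_j,\qquad g_i^{(k+1)}=\sum_j w_{ij}^{(k)}f_j^{(k)},\qquad f_i^{(k+1)}=\sigma\big(g_i^{(k+1)}\big),\qquad f_T=g_1^{(L)} .
\]
Errors are measured in the norm $\norm{\cdot}_\mu$ of $L_2(\mu)$, where $\mu$ is the input distribution used for refitting. It may be the empirical distribution of a calibration sample.

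Consider the linear part $g_w=\sum_{j=1}^n w_jf_j$ of one neuron. After a common rescaling, assume $\norm{f_j}_\mu\le1$. Nothing else is assumed about the features $f_j$. Let $H$ be their Gram matrix and let $K=H+\lambda I$ with $\lambda>0$, so that
\[
\norm{v-w}_K^2:=(v-w)^\top K(v-w)=\norm{g_v-g_w}_\mu^2+\lambda\norm{v-w}_2^2 .
\]
Iterative pruning produces sets $\{1,\dots,n\}=S_n\supset S_{n-1}\supset\cdots$ with $|S_k|=k$. The refitted vector $v^k$ minimizes $\norm{v-w}_K$ over vectors supported in $S_k$. Put
\[
E_k=\norm{v^k-w}_K^2,\qquad s_k=\norm{v^k-v^{k-1}}_K .
\]
The $v^k$ are projections onto nested subspaces. Hence their increments are $K$-orthogonal and $E_m=\sum_{k>m}s_k^2$. We study two rules for choosing the index $j\in S_k$ to delete.
\begin{itemize}
\item \textbf{OBS} minimizes $s_k$. This is the row-wise algorithm of \cite{obc} with a damped Hessian.
\item \textbf{IMP} minimizes $|v_j^k|$. This is an iterative, damped form of the magnitude-based procedure in \cite{yang}.
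\end{itemize}
For a given rule, $\lambda$ and $q$, the worst-case error is
\[
\Err(m,n)=\sup\norm{g_w-g_{v^m}}_\mu ,
\]
taken over all $\mu$, all $n$ features of norm at most one, all $w$ with $\norm w_q\le1$, and all ways of breaking ties.

\textbf{Notation.} We write $\Lambda=1+\lambda$ and $\kappa=\Lambda/\lambda$, so that $K\succeq\lambda I$ and $K_{jj}\le\Lambda$. The sorted magnitudes of $w$ are $w_1^*\ge w_2^*\ge\cdots$, and $T_h(w)=\sum_{j>h}w_j^*$. Since $w^*_{h+1}\le(h+1)^{-1/q}\norm w_q$, we have
\begin{equation}\label{eq:tails}
T_h(w)\le(h+1)^{1-1/q}\norm w_q,\qquad \sum_{j>h}(w_j^*)^2\le(h+1)^{1-2/q}\norm w_q^2 .
\end{equation}

\section{Theoretical characterization of iterative pruning using the $\ell_q$-norm}\label{sec:thm}

Define
\[
\lambda_q=\frac{q^2}{4(1-q)}\quad(\lambda_1=\infty),\qquad \Delta=\frac1{q_\lambda}-\frac1q=\frac{1+\sqrt\kappa}{2}-\frac1q .
\]
The conditions $\lambda>\lambda_q$, $q<q_\lambda$ and $\Delta<0$ are equivalent.

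\begin{theorem}[Sharp damping threshold]\label{thm:main}
Let $0<q\le1$ and $2\le 2m\le n$. Consider OBS with $\lambda>0$, or IMP with $\lambda\ge1/4$. Below, $c,C>0$ depend only on $q$, $\lambda$ and $\epsilon$.
\begin{enumerate}
\item[(i)] If $\lambda>\lambda_q$, then
\[
2^{-1/q}m^{1/2-1/q}\le\Err(m,n)\le Cm^{1/2-1/q}.
\]
Moreover, every run satisfies $\sqrt{E_k}\le C\norm w_qk^{1/2-1/q}$ for all $1\le k\le n$.
\item[(ii)] If $\lambda<\lambda_q$, then for every $\epsilon>0$,
\[
c\min\Big\{1,\ m^{\frac12-\frac1q}\Big(\frac nm\Big)^{\Delta-\epsilon}\Big\}\le\Err(m,n)\le C\min\Big\{1,\ m^{\frac12-\frac1q}\Big(\frac nm\Big)^{\Delta+\epsilon}\Big\}.
\]
In particular, $\inf_m\sup_n\Err(m,n)>0$.
\item[(iii)] If $\lambda=\lambda_q$, the upper bound in (ii) holds with $\Delta=0$, but $\sup_{m,n}m^{1/q-1/2}\Err(m,n)=\infty$.
\end{enumerate}
The lower bounds hold for every way of breaking ties. They remain true if $v^m$ is replaced by any vector supported in $S_m$.
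\end{theorem}

All proofs are in the Appendices.

\begin{remark}
Iterating is necessary for (i). Take $2m$ equal weights. Let the $m$ features kept by one-shot magnitude pruning equal one unit function, and let the others equal an orthogonal one. After any refit, the error is at least $2^{-1/q}\norm w_qm^{1-1/q}$. So above the threshold, iteration improves the worst case by a factor of order $\sqrt m$. Below the threshold, with $q<1$, it is worse than keeping the $m$ largest weights with no refit at all, which has error at most $T_m(w)\le\norm w_qm^{1-1/q}$.
\end{remark}

\begin{remark}
The LASSO-based procedure of \cite{yang} does not attain the optimal rate either. Let $e_0,e_1$ be orthonormal, $f_{1,2}=(e_0\pm e_1)/\sqrt2$ and $w=(1/2,1/2,0,\dots,0)$. Let the other features be $(4e_0+3u_j)/5$, where the unit vectors $u_j$ form a centered regular simplex orthogonal to $e_0,e_1$. These $n-2$ features are linearly independent and more correlated with $e_0$ than $f_1,f_2$ are. By the optimality conditions, at any positive penalty the LASSO solution is zero or puts equal nonzero weight on all of them.
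\end{remark}

\begin{remark}
The following heuristic explains the value of the threshold. Suppose the $k$ surviving weights all equal $a_k$, and each deletion adds $\beta a_k/k$ to each survivor, with $\beta>1$. Then $a_k\propto k^{-\beta}$, which inflates the $\ell_q$-norm exactly when $\beta>1/q$. Up to sign, the map from deleted values to weight changes is $I-\beta\mathcal C^*$, where $\mathcal C$ is the Ces\`aro averaging operator. Its norm is $2\beta-1$ (see \cite{bhs}), and damping limits this norm to $\sqrt\kappa$. Appendix~\ref{app:upper} shows that no trajectory grows faster than this one. Appendix~\ref{app:lower} shows that bounded features can sustain such growth over any number of scales.
\end{remark}

Next we apply the result to a whole network. Let $t_k=\max_i\norm{w_i^{(k)}}_q$, where $w_i^{(k)}$ is the weight vector of the $i$-th neuron in layer $k+1$.

\begin{corollary}[Error of the pruned network]\label{cor:net}
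In case (i), prune each neuron of layer $k+1$ to $m_k$ inputs, using the features of the original network. The resulting network $\hat f$ satisfies, for every $f\in L_2(\mu)$,
\begin{equation}\label{eq:net}
\norm{f-\hat f}_\mu\le\norm{f-f_T}_\mu+C\sum_{k=0}^{L-1}\Big(\prod_{l=k+1}^{L-1}\rho\,\hat t_l\Big)\,t_k\,m_k^{1/2-1/q}\max_j\norm{f_j^{(k)}}_\mu ,
\end{equation}
where $\hat t_l=\max_i\norm{w_i^{(l)}}_1+Ct_lm_l^{1-1/q}$. Conversely, the lower bounds of Theorem~\ref{thm:main} hold, up to a factor $2$, for $\norm{f_T-\hat f}_\mu$ in ReLU networks of every depth with all $t_k\le1$ and $m_k=m$.
\end{corollary}

\begin{example}
For the values $q=0.3,0.5,0.7$ used in \cite{yang}, the thresholds are about $0.032$, $0.125$ and $0.408$. A common damping is one percent of the mean diagonal entry of the Hessian \cite{sparsegpt}. For features of equal norm this is $\lambda=0.01$, so $q_\lambda\approx0.18$. Take $q=1/2$. With $\lambda=0.01$, the worst-case error of OBS stays bounded away from zero when $n\ge m^{1.43}$. With $\lambda=0.13$, it is $O(m^{-3/2})$ for all $n$.
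\end{example}

\section{Adaptive pruning algorithms}\label{sec:alg}

\subsection{Overview of the pruning procedure}

Let $\varsigma_j=1$ if $w_j\ge0$ and $\varsigma_j=-1$ otherwise. \emph{Mass-preserving OBS} is OBS with the additional constraint
\[
\varsigma^\top v=\norm w_1
\]
in every refit. It turns out that no weight ever changes sign, so this linear constraint keeps the $\ell_1$-norm fixed.

Algorithm~\ref{alg} gives both versions. It maintains $G=U(U^\top KU)^{-1}U^\top$, where the columns of $U$ are a basis of the admissible weight changes. Each new linear constraint is a rank-one update of $G$, so a deletion costs $O(n^2)$ operations, as in \cite{obc}. The variant needs one extra update.

\begin{algorithm}[ht]
\caption{Iterative pruning of one neuron with a certified stopping rule}\label{alg}
\begin{algorithmic}[1]
\Require Weights $w$, Gram matrix $H$, damping $\lambda$, tolerance $\varepsilon$
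\State $v\gets w$, \ $S\gets\{1,\dots,n\}$, \ $E\gets0$, \ $G\gets(H+\lambda I)^{-1}$
\State $G\gets G-G\varsigma\varsigma^\top G/(\varsigma^\top G\varsigma)$ \Comment{Mass-preserving version only}
\While{$|S|>1$ and $E+\min_{j\in S}v_j^2/G_{jj}\le\varepsilon^2$}
\State Let $j$ attain the minimum; \ $E\gets E+v_j^2/G_{jj}$; \ $S\gets S\setminus\{j\}$
\State $v\gets v-v_jG_{\cdot j}/G_{jj}$; \ $G\gets G-G_{\cdot j}G_{j\cdot}/G_{jj}$
\EndWhile
\Ensure $v$, which satisfies $\norm{g_v-g_w}_\mu\le\varepsilon$
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees for each neuron}

Let $d_r=\inf_V\max_j\operatorname{dist}(f_j,V)$, where $V$ ranges over subspaces of $L_2(\mu)$ of dimension at most $r$. Then $d_0\le1$, and $d_r$ is small when the features are redundant.

\begin{theorem}[Mass-preserving OBS]\label{thm:mass}
Let $\lambda>0$, and let $r\ge0$ and $m\le n$ be integers with $m'=m-2r-1\ge1$. Put $D=16d_r^2+17\lambda$ and $h=\lfloor\lambda m'/D\rfloor$. Mass-preserving OBS satisfies
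\[
\norm{v^m}_1=\norm w_1,\qquad \norm{g_w-g_{v^m}}_\mu\le\sqrt{E_m}\le\sqrt{D/m'}\;T_h(w).
\]
Conversely, for every $w$ and $m$ there are features of norm one for which every $m$-sparse $v$ has $\norm{g_w-g_v}_\mu\ge T_{2m}(w)/(2\sqrt m)$.
\end{theorem}

Taking $r=0$ and using \eqref{eq:tails} gives $\sqrt{E_m}\le C\norm w_qm^{1/2-1/q}$ for $m\ge2$, for all $q\le1$ and all $\lambda>0$. Therefore \eqref{eq:net} holds for $m_k\ge2$ with $\hat t_l=\max_i\norm{w_i^{(l)}}_1\le t_l$. This realizes the existence bound of \cite[Theorem 1]{yang}, with a constant depending on $q$ and $\lambda$.

\begin{remark}
Up to constant factors in the error and in $m$, the best guarantee that depends on $w$ alone is $T_m(w)/\sqrt m$. That such approximations exist follows from Maurey's argument, and gains from redundant features are known for other constructions \cite{makovoz,hayakawa}. Theorem~\ref{thm:mass} shows that a single elimination path achieves these bounds for all $m$ and $r$.
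\end{remark}

\begin{corollary}[Stopping rule]\label{cor:stop}
Algorithm~\ref{alg} keeps at most $2+C(\norm w_q/\varepsilon)^{2q/(2-q)}$ weights, with $C=C(q,\lambda)$. This holds for all $q<q_\lambda$ in the plain version, and for all $q\le1$ in the mass-preserving version.
\end{corollary}

\section{Conclusion}

Damped OBS attains the optimal $\ell_q$ rate exactly when the damping exceeds $q^2/(4-4q)$. Holding the $\ell_1$-norm fixed during refitting removes this restriction, and gives an iterative procedure that adapts to $q$ and stops at a prescribed accuracy.

Several questions remain. First, our results are worst-case statements with unoptimized constants. We have run no experiments and do not know whether trained networks show the inflation behind the lower bound. Second, we have not determined the threshold of IMP for $\lambda<1/4$, where our argument that weights keep their signs does not apply. Third, we delete one weight at a time, so blockwise approximations such as \cite{sparsegpt} are not covered.

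\section*{Appendices}
\appendix

\section{Proof of the upper bounds in Theorem~\ref{thm:main}}\label{app:upper}

Changing the signs of $w_j$ and $f_j$ together does not affect the algorithms, so in all proofs we assume $w\ge0$. Both halves of Theorem~\ref{thm:main} use only the following properties of the deletion rule.

\begin{lemma}\label{lem:rule}
For OBS with $\lambda>0$ and for IMP with $\lambda\ge1/4$,
\begin{equation}\label{eq:rule}
v^k\ge0\qquad\text{and}\qquad s_k\le\sqrt\Lambda\,v_i^k\quad\text{for all }i\in S_k .
\end{equation}
\end{lemma}

\begin{proof}
The vector $v^{k-1}$ is the $K$-projection of $v^k$ onto the vectors supported in $S_{k-1}$. Setting coordinate $i$ to zero moves $v^k$ by at most $\sqrt\Lambda|v_i^k|$. Hence $s_k\le\sqrt\Lambda\min_{i\in S_k}|v_i^k|$ under either rule. Let $\delta=v^{k-1}-v^k$. It remains to show that $|\delta_i|\le|v_i^k|$ for $i\in S_k$, since nonnegativity then follows by induction.

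For OBS, suppose $|\delta_i|>|v_i^k|$. Then $v^k-(v_i^k/\delta_i)\delta$ is supported in $S_k\setminus\{i\}$ and is at distance less than $s_k$ from $v^k$. This contradicts the rule.

For IMP, let $j$ be the deleted index. For $i\in S_{k-1}$ we have $\delta_i=v_j^kc_i$, where $c$ minimizes $\norm{f_j-g_c}_\mu^2+\lambda\norm c_2^2$ over vectors supported in $S_{k-1}$. The normal equations give
\[
\lambda\norm c_2^2=\langle g_c,f_j-g_c\rangle\le\norm{g_c}_\mu-\norm{g_c}_\mu^2\le1/4 .
\]
Thus $|c_i|\le1$ and $|\delta_i|\le|v_j^k|\le|v_i^k|$.
\end{proof}

The main step bounds how fast the error can grow between two sparsity levels. We may append zero weights with zero features and set $v^k=w$ and $s_k=E_k=0$ for $k>n$. This preserves \eqref{eq:rule}.

\begin{lemma}\label{lem:growth}
For every $\gamma>\sqrt\kappa$ there is $C=C(\gamma,\kappa)$ such that, for all $1\le m<N$,
\[
E_m\le C\Big(\frac Nm\Big)^\gamma\Big(E_N+\lambda\sum_{j>m/2}(w_j^*)^2\Big).
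\]
\end{lemma}

\begin{proof}
Relabel the coordinates so that $S_k=\{1,\dots,k\}$. Let $T$ index the $h=\lfloor m/2\rfloor$ largest entries of $w$. Fix $\varepsilon>0$ with $\varepsilon^2\ge\lambda\norm{w_{T^c}}_2^2$, and define
\[
F_k=E_k+\varepsilon^2,\qquad \pi_k=\frac{s_k^2}{F_{k-1}},\qquad X=\sum_k\pi_k .
\]
In this proof, sums over $k$ run over $m<k\le N$.

\emph{Step 1: it suffices to bound $X$.} For $k>m$, the set $S_k\setminus T$ has at least $k/2$ elements. By \eqref{eq:rule},
\[
s_k\sqrt{k/(2\Lambda)}\le\norm{v^k_{T^c}}_2\le(\sqrt{E_k}+\varepsilon)/\sqrt\lambda\le\sqrt{2F_k/\lambda}.
\]
So $s_k^2/F_k\le4\kappa/k$. Since $F_{k-1}=F_k+s_k^2$, we get
\[
\log(F_{k-1}/F_k)\le s_k^2/F_k=\pi_k(1+s_k^2/F_k)\le\pi_k+(4\kappa/k)^2 .
\]
Summing gives
\begin{equation}\label{eq:logF}
\log(F_m/F_N)\le X+16\kappa^2 .
\end{equation}

\emph{Step 2: a weighted sum of the iterates.} Put
\[
\psi_k=\frac{s_k^2}{2F_{k-1}^{3/2}}\le F_k^{-1/2}-F_{k-1}^{-1/2},\qquad z=\sum_k\psi_kv^k,\qquad \Psi_l=\sum_{k<l}\psi_k,\qquad\Psi=\sum_k\psi_k .
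\]
Telescoping gives $\Psi_l\le F_{l-1}^{-1/2}$ for $m<l\le N$, and $\Psi_l\le\Psi\le F_N^{-1/2}\le1/\varepsilon$ for all $l$. We have $\Psi w-z=\sum_{l>m}\Psi_l(v^l-v^{l-1})$. By orthogonality of the increments,
\[
\lambda\norm{\Psi w-z}_2^2\le\sum_{l>m}\Psi_l^2s_l^2\le X+E_N/F_N\le X+1 .
\]
Also $\sqrt\lambda\,\Psi\norm{w_{T^c}}_2\le1$. Therefore $\sqrt\lambda\norm{z_{T^c}}_2\le\sqrt X+2$.

In the other direction, \eqref{eq:rule} gives $z_i\ge G_i/\sqrt\Lambda$, where
\[
G_i=\sum_{k\ge i}\psi_ks_k=\frac12\sum_{k\ge i}\pi_k^{3/2}.
\]
The sequence $G_i$ is nonincreasing and $|T|=h$. Hence
\begin{equation}\label{eq:G}
\sum_{i>h}G_i^2\le\sum_{i\notin T}G_i^2\le Y^2,\qquad Y:=\sqrt\kappa\,(\sqrt X+2).
\end{equation}
Since $G_i=G_{m+1}$ for $i\le m+1$, this also gives $G_{m+1}\le Y\sqrt{2/m}$.

\emph{Step 3: a reverse Hardy-type inequality.} Let $\hat G_k=G_k+N^{-1/2}$. By \eqref{eq:G}, $(\sum_k\hat G_k^2)^{1/2}\le Y+1$. Using $1-x\le\log(1/x)$ and $\hat G_{N+1}=N^{-1/2}$,
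\[
\sum_k\frac{\pi_k^{3/2}}{\hat G_k}=2\sum_k\frac{\hat G_k-\hat G_{k+1}}{\hat G_k}\le2\log\big(1+Y\sqrt{2N/m}\big)\le\log\frac Nm+2\log(1+2Y).
\]
H\"older's inequality gives $X^{3/2}\le\big(\sum_k\pi_k^{3/2}/\hat G_k\big)\big(\sum_k\hat G_k^2\big)^{1/2}$. Combining the three bounds,
\[
\log\frac Nm\ge\frac{X^{3/2}}{Y+1}-2\log(1+2Y).
\]
The right side depends only on $X$ and $\kappa$, and is asymptotic to $X/\sqrt\kappa$ as $X\to\infty$. Thus $X\le\gamma\log(N/m)+C(\gamma,\kappa)$. Insert this in \eqref{eq:logF} and let $\varepsilon^2$ decrease to $\lambda\norm{w_{T^c}}_2^2$.
\end{proof}

Suppose $\lambda>\lambda_q$, which means $\bar\gamma:=2/q-1>\sqrt\kappa$. Choose $\gamma\in(\sqrt\kappa,\bar\gamma)$ and let $W=\max_{m\ge1}m^{\bar\gamma}E_m<\infty$. For an integer $R\ge2$, Lemma~\ref{lem:growth} with $N=Rm$ and \eqref{eq:tails} give
\[
W\le CR^{\gamma-\bar\gamma}W+CR^\gamma2^{\bar\gamma}\lambda\norm w_q^2 .
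\]
Choosing $R$ with $CR^{\gamma-\bar\gamma}\le1/2$ proves the upper bounds in (i).

For (ii) and (iii), apply (i) with the exponent $q'$ defined by $1/q'=1/q_\lambda+\epsilon$, and use $\norm w_{q'}\le n^{1/q'-1/q}\norm w_q$. The constant bound follows from $\sqrt{E_m}\le\norm w_K\le\sqrt\Lambda\norm w_1\le\sqrt\Lambda\norm w_q$. \qed

\section{Proof of the lower bounds in Theorem~\ref{thm:main}}\label{app:lower}

Orthonormal features and $2m$ weights equal to $(2m)^{-1/q}$ force an error of at least $2^{-1/q}m^{1/2-1/q}$ for every $m$-sparse vector. This proves the lower bound in (i).

For the other cases we build an instance whose coordinates are deleted level by level. Deleting a level raises the weights at lower levels. The increase is transmitted through a few auxiliary coordinates at each level, which is what keeps the features bounded.

\subsection{The construction}

Fix $\beta>1$, $0<\tau\le1$ and $J\in\{2,3,\dots\}\cup\{\infty\}$. Put
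\[
b=e^\tau,\qquad a_r=b^{-\beta r},\qquad\chi=b^{2\beta}-b^\beta ,
\]
so that $\chi a_r=a_{r-2}-a_{r-1}$. Let $\chi_j=\chi b^{-j/2}$ for $2\le j\le J$ and $\chi_j=0$ otherwise. Define
\[
\phi(t)=1-\sum_j\chi_je^{-\mathrm ij\tau t},\qquad\theta=\max_{|t|\le\pi/\tau}|\phi(t)|^2 .
\]
Since $\phi$ has mean one, $\theta\ge1$. \emph{We assume that $\theta<\kappa$.}

We use constants $\Lambda_0<\Lambda$, $\eta>0$, $M\ge1$ and positive integers $p,\nu$. They are chosen below, in this order, and depend only on $\lambda,\beta,\tau,J$.

Let $0\le r_0<R$ be integers. Level $r\in\{0,\dots,R\}$ has a main block $B_r$ of $N_r=\lceil\nu b^r\rceil$ coordinates. If $r>r_0$, it also has an auxiliary block $A_r$ of $p$ coordinates. Let $u_r$ be the constant positive unit vector on $B_r$, and put
\[
\alpha_r=a_r\sqrt{\nu b^r},\qquad\omega_r=\sqrt{\nu b^r/N_r}\in[1-1/\nu,1],\qquad M'=\eta(M+1/M).
\]
For a vector $\delta$, let $x_r$ and $y_r$ be its restrictions to $B_r$ and $A_r$. Let $Y_r=p^{-1/2}\sum_{i\in A_r}\delta_i$, with $y_r=0$ and $Y_r=0$ when there is no block $A_r$. Define
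\[
z_r=x_r+\frac1\eta\Big(\sum_j\chi_jY_{r+j}\Big)u_r,\qquad Z_r=\langle z_r,u_r\rangle,\qquad\xi_r=MY_r-M'Z_r .
\]
The matrix $K$ is given by
\[
\delta^\top K\delta=\Lambda_0\sum_{r=0}^RQ_r(\delta),\qquad Q_r=\norm{z_r}_2^2+\norm{y_r}_2^2+\xi_r^2 .
\]
Finally, let $\iota(r,r)=r$ and $\iota(l,r)=\max\{r_0,\min(l+J,r)-1\}$ for $l<r$. The weights are
\begin{equation}\label{eq:w}
w_i=\omega_la_{\iota(l,R)}\quad(i\in B_l),\qquad w_i=\eta\alpha_r/\sqrt p\quad(i\in A_r).
\end{equation}

\begin{lemma}\label{lem:hard}
The constants can be chosen so that the following hold for all $r_0<R$.
\begin{enumerate}
\item[(a)] $H=K-\lambda I$ is the Gram matrix of features of norm at most one.
\item[(b)] Every run satisfying \eqref{eq:rule} first deletes the levels $R,R-1,\dots,r_0+1$, in this order.
\item[(c)] Every $v$ that vanishes on those levels satisfies $\norm{g_v-g_w}_\mu^2\ge\frac\lambda2(\kappa-\theta)\sum_{r_0<r\le R}\alpha_r^2$.
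\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\Lambda-\lambda\theta=\lambda(\kappa-\theta)$. Choose $\Lambda_0$ close to $\Lambda$, and then $\eta$ small, so that
\begin{equation}\label{eq:choice}
\Lambda_0-\lambda\theta>\tfrac\lambda2(\kappa-\theta),\qquad b^\beta\sqrt{\Lambda_0}>(1+2\eta^2)\sqrt\Lambda .
\end{equation}

(a) Set $Z_r=\xi_r=0$ for $r>R$. For all $r\ge0$ we have $Y_r/\eta=Z_r+Z_r/M^2+\xi_r/(\eta M)$. Therefore
\[
\langle x_r,u_r\rangle=Z_r-\sum_j\chi_jZ_{r+j}-\sum_j\chi_j\Big(\frac{Z_{r+j}}{M^2}+\frac{\xi_{r+j}}{\eta M}\Big).
\]
By Parseval's identity, the first two terms define a convolution of norm at most $\sqrt\theta$. Since $\sum_j\chi_j<\infty$, it follows that
\[
\sum_r\langle x_r,u_r\rangle^2\le\theta'\sum_r(Z_r^2+\xi_r^2),\qquad\theta'=(\sqrt\theta+C/M)^2,
\]
with $C=C(\beta,\tau,\eta)$. The components of $x_r$ and $z_r$ orthogonal to $u_r$ agree, and $\theta'\ge1$. Hence $\norm\delta_2^2\le\theta'\sum_rQ_r$. For large $M$, \eqref{eq:choice} gives
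\begin{equation}\label{eq:H}
\delta^\top H\delta\ge(\Lambda_0-\lambda\theta')\sum_rQ_r\ge\tfrac\lambda2(\kappa-\theta)\sum_rQ_r .
\end{equation}
So $H\succeq0$. The diagonal entries satisfy
\[
\frac{K_{ii}}{\Lambda_0}=1+\frac{M'^2}{N_r}\ \ (i\in B_r),\qquad
\frac{K_{ii}}{\Lambda_0}\le1+\frac{M^2}p+\frac{1+M'^2}{\eta^2p}\sum_j\chi_j^2\ \ (i\in A_r).
\]
For large $p$ and $\nu$ we get $K_{ii}\le\Lambda$, that is, $H_{ii}\le1$. Take the features to be the coordinates of a centered Gaussian vector with covariance $H$.

(b) Suppose that for some $r>r_0$, all levels above $r$ have been deleted, all levels below $r$ are intact, and part or all of level $r$ survives. We show that the next deletion is in level $r$.

Let $v=v^k$ be the current vector and $\delta=v-w$. The terms $Q_l$ with $l>r$ are fixed. The variables $z_l,y_l$ with $l<r$ are unconstrained, so they vanish at the minimum. Thus $v=w$ on the lower auxiliary blocks, and the surviving coordinates of level $r$ minimize $Q_r$.

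A deleted level $r'$ has $Y_{r'}=-\eta\alpha_{r'}$. If $2\le r'-l\le J$, it therefore adds $\omega_l\chi a_{r'}=\omega_l(a_{r'-2}-a_{r'-1})$ to each coordinate of $x_l-z_l$. These contributions telescope, and \eqref{eq:w} gives
\begin{equation}\label{eq:state}
v_i=\omega_ra_r+z_{r,i}\ \ (i\in B_r),\qquad
v_i=\omega_la_{\iota(l,r)}-\frac{\chi_{r-l}Y_r}{\eta\sqrt{N_l}}\ \ (i\in B_l,\ l<r).
\end{equation}
On the surviving coordinates of $B_r$ and $A_r$, stationarity of $Q_r$ gives, respectively,
\begin{equation}\label{eq:stat}
z_{r,i}=M'\xi_r/\sqrt{N_r},\qquad y_{r,i}=-M\xi_r/\sqrt p .
\end{equation}
On deleted coordinates, $z_{r,i}$ and $y_{r,i}$ are negative. We need two facts.

First, $Y_r\le0$. Otherwise some surviving $y_{r,i}$ is positive, so $\xi_r<0$ by \eqref{eq:stat}. Then every $z_{r,i}$ is negative, and $\xi_r=MY_r-M'Z_r>0$, a contradiction.

Second, $\xi_r\le\eta\alpha_r/M$. If a coordinate of $A_r$ survives, its value $(\eta\alpha_r-M\xi_r)/\sqrt p$ is nonnegative by \eqref{eq:rule}, which is the claim. If none survives, then $Y_r=-\eta\alpha_r$, while $v\ge0$ and \eqref{eq:state} give $Z_r\ge-\alpha_r$. Hence $\xi_r\le(M'-\eta M)\alpha_r=\eta\alpha_r/M$.

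By the second fact, \eqref{eq:state} and \eqref{eq:stat}, every survivor in $B_r$ has value at most $(1+2\eta^2)a_r$. If $B_r$ has no survivor, then $Z_r=-\alpha_r$. In that case $y_r=-w_{A_r}$ gives $\xi_r=\eta\alpha_r/M$ and solves \eqref{eq:stat}, so the survivors in $A_r$ have value zero. In both cases \eqref{eq:rule} implies
\begin{equation}\label{eq:cheap}
s_k\le(1+2\eta^2)\sqrt\Lambda\,a_r .
\end{equation}

Suppose the deleted coordinate $i$ lies in $B_l$ with $l<r$. Since $Y_r\le0$ and $\iota(l,r)\le r-1$, \eqref{eq:state} gives $v_i\ge(1-1/\nu)b^\beta a_r$. For an arbitrary vector $\delta'$, splitting its restriction to $B_l$ along $u_l$ shows that
\[
|\delta'_i|\le\norm{z_l(\delta')}_2+\norm{\delta'}_2/\sqrt\nu\le\big(\Lambda_0^{-1/2}+(\lambda\nu)^{-1/2}\big)\norm{\delta'}_K .
\]
Taking $\delta'=v^k-v^{k-1}$ yields
\[
s_k\ge\frac{(1-1/\nu)\,b^\beta a_r}{\Lambda_0^{-1/2}+(\lambda\nu)^{-1/2}} .
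\]
If instead $i\in A_l$ with $l<r$, then $s_k\ge\sqrt\lambda\,w_i\ge\eta a_r\sqrt{\lambda\nu/p}$. By \eqref{eq:choice}, both bounds contradict \eqref{eq:cheap} once $\nu$ is large. This proves (b) by induction.

(c) Let $\delta=v-w$ and $r>r_0$. The first formula of \eqref{eq:state} uses only that $v$ vanishes above level $r$. Since $v$ also vanishes on $B_r$, it gives $z_r=-\alpha_ru_r$. So $Q_r\ge\alpha_r^2$, and \eqref{eq:H} applies.
\end{proof}

\subsection{Estimating $\theta$}

Put $\zeta=1/2+\mathrm it$, $\ell=(J+1)\tau$ and $\gamma=2\beta-1$. Exponentials involving $\ell$ are read as zero when $J=\infty$. Summing the geometric series,
\[
\phi(t)=1+\chi(1+e^{-\tau\zeta})-\chi\frac{1-e^{-\ell\zeta}}{1-e^{-\tau\zeta}} .
\]
The function $(1-e^{-u})^{-1}-u^{-1}$ is bounded on $\{0<\operatorname{Re}u\le1,\ |\operatorname{Im}u|\le\pi\}$, and $\chi=\beta\tau+O(\tau^2)$. Hence, uniformly for $|t|\le\pi/\tau$,
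\begin{equation}\label{eq:limit}
\phi(t)=\Phi(t)+O(\tau),\qquad\Phi(t)=1-\beta\,\frac{1-e^{-\ell\zeta}}{\zeta}.
\end{equation}
Expanding $|\zeta-\beta+\beta e^{-\ell\zeta}|^2$ gives
\begin{equation}\label{eq:symbol}
|\zeta|^2\big(|\Phi|^2-\gamma^2\big)=-(\gamma^2-1)t^2-\beta e^{-\ell/2}(\gamma\cos\ell t+2t\sin\ell t)+\beta^2e^{-\ell}.
\end{equation}

\subsection{Case (ii)}

Choose $\beta\in(1/q,1/q_\lambda)$ with $\beta\ge1/q_\lambda-\epsilon$, and take $J=\infty$. By \eqref{eq:symbol}, $|\Phi|\le\gamma<\sqrt\kappa$. By \eqref{eq:limit}, we can fix $\tau$ so that $\theta<\kappa$. Implied constants below depend only on $q,\lambda,\epsilon$.

Let $r_0\ge0$ be the least integer with $\sum_{r\le r_0}N_r\ge m$, so that $b^{r_0}\asymp m$. If no $R>r_0$ gives an instance with at most $n$ coordinates, then $n\lesssim m$ and the orthonormal example suffices. Otherwise take the largest such $R$, so that $b^R\asymp n$. Pad the instance with zero weights and zero features, which are deleted first by \eqref{eq:rule}.

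By Lemma~\ref{lem:hard}, every vector supported in $S_m$ has error $\gtrsim\alpha_{r_0+1}\asymp m^{1/2-\beta}$. The main weights are at most $a_{R-1}\asymp n^{-\beta}$, and the auxiliary weights decrease geometrically with the level. Hence $\norm w_q\lesssim n^{1/q-\beta}+m^{1/2-\beta}$. Rescaling $w$ gives
\[
\Err(m,n)\gtrsim\min\big\{1,\ m^{1/2-1/q}(n/m)^{\beta-1/q}\big\},
\]
and $\beta-1/q\ge\Delta-\epsilon$.

\subsection{Case (iii)}

Now $q<1$ and $2/q-1=\sqrt\kappa$. Take $\ell$ large and finite, and let $\beta=1/q+e^{-3\ell/4}$. Then $\gamma^2=\kappa+O(e^{-3\ell/4})$. We have
\[
\gamma\cos\ell t+2t\sin\ell t\ge\gamma-(\gamma\ell^2/2+2\ell)t^2 .
\]
So for large $\ell$, the right side of \eqref{eq:symbol} is at most $-e^{-\ell/2}(1/4+t^2)$, which means $|\Phi|^2\le\gamma^2-e^{-\ell/2}$. Taking $J$ large and $\tau=\ell/(J+1)$, we obtain $\kappa-\theta\ge e^{-\ell/2}/2$ from \eqref{eq:limit}.

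Take $r_0$ large, and then $R$ large. Let $m=\sum_{r\le r_0}N_r\asymp\nu b^{r_0}/\tau$. Here and below, implied constants depend only on $q$. Lemma~\ref{lem:hard} gives a squared error
\[
\gtrsim e^{-\ell/2}\sum_{r_0<r\le R}\nu b^ra_r^2\gtrsim e^{-\ell/2}\,m\,a_{r_0}^2 .
\]
For $i\in B_l$ we have $w_i^q\le a^q_{\max(r_0,l+J-1)}+a_{R-1}^q$. Since $b^{1-J}\asymp e^{-\ell}$, the first terms sum to at most
\[
2\nu b^{1-J}\sum_{l\in\mathbb Z}b^la^q_{\max(r_0,l)}\lesssim\frac{e^{-\ell}\,m\,a_{r_0}^q}{\beta q-1}\asymp e^{-\ell/4}\,m\,a_{r_0}^q .
\]
The sum of the second terms tends to zero as $R\to\infty$, because $\beta q>1$. The auxiliary weights contribute at most $C'm^{q/2}a_{r_0}^q$, with $C'$ independent of $r_0$ and $R$. This is negligible for large $r_0$. Thus $\norm w_q^2\lesssim e^{-\ell/(2q)}m^{2/q}a_{r_0}^2$, and
\[
m^{2/q-1}\,\Err(m,n)^2\gtrsim e^{\ell(1/q-1)/2}.
\]
Since $\ell$ can be arbitrarily large, (iii) follows. \qed

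\section{Proof of Theorem~\ref{thm:mass}}

The $v^k$ are now projections onto nested affine spaces, so $E_m=\sum_{k>m}s_k^2$ still holds. The competitor used for OBS in the sign argument of Lemma~\ref{lem:rule} satisfies the linear constraint. Hence $v^k\ge0$ and $\norm{v^k}_1=\norm w_1$.

Fix $k>m$. Let $I$ index the $2r+2$ smallest surviving weights, and let $a$ be the largest of these. For a subspace $V$ of dimension at most $r$, let $P$ be the orthogonal projector of $\mathbb R^I$ onto
\[
\Big\{x\in\mathbb R^I:\ \sum_ix_i=0,\ \ g_x\perp V\Big\}.
\]
This space has dimension at least $|I|/2$, so $\sum_jP_{jj}^2\ge(\operatorname{tr}P)^2/|I|\ge|I|/4$. On this space, $\norm x_K^2=x^\top K'x$, where $K'-\lambda I$ is the Gram matrix of the components of $(f_j)_{j\in I}$ orthogonal to $V$. Hence $\sum_j\norm{P_{\cdot j}}_K^2\le\operatorname{tr}K'$. Some $j$ with $P_{jj}>0$ therefore satisfies
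\[
\norm{P_{\cdot j}}_K^2/P_{jj}^2\le4\operatorname{tr}K'/|I| .
\]
The vector $v^k-v_j^kP_{\cdot j}/P_{jj}$ is admissible and vanishes at $j$. Taking the infimum over $V$ gives $s_k^2\le4(d_r^2+\lambda)a^2$.

Let $T$ index the $h$ largest entries of $w$. Since the total mass is preserved and $E_k\le E_m$,
\[
\sum_{i\notin T}v_i^k=T_h(w)+\sum_{i\in T}(w_i-v_i^k)\le T_h(w)+\sqrt{hE_m/\lambda}=:W .
\]
At least $k-2r-1-h$ terms on the left are at least $a$. Therefore
\[
E_m\le\sum_{k>m}\frac{4(d_r^2+\lambda)W^2}{(k-2r-1-h)^2}\le\frac{4(d_r^2+\lambda)W^2}{m'-h}\le\frac{DW^2}{4m'} ,
\]
where the last step uses $h\le\lambda m'/D$. The same inequality gives $\sqrt{E_m}\le\frac12\sqrt{D/m'}\,T_h(w)+\frac12\sqrt{E_m}$, which proves the upper bound.

For the converse, sort the weights in decreasing order and assign $2m$ orthonormal functions to them cyclically. Each function receives total weight at least $\sum_{t\ge1}w^*_{2mt}\ge T_{2m}(w)/(2m)$. An $m$-sparse vector misses at least $m$ of these functions. \qed

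\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
Each pruned weight vector satisfies $\norm{v^m}_1\le\norm w_1+\sqrt{mE_m/\lambda}$. By Theorem~\ref{thm:main}(i), the new weight vectors of layer $k+1$ have $\ell_1$-norm at most $\hat t_k$. We propagate errors as in \cite{yang}. Let $D_k=\max_i\norm{g_i^{(k)}-\hat g_i^{(k)}}_\mu$ and $D_0=0$. For a neuron with old weights $w$ and new weights $v$,
\[
g^{(k+1)}-\hat g^{(k+1)}=\sum_j(w_j-v_j)f_j^{(k)}+\sum_jv_j\big(f_j^{(k)}-\hat f_j^{(k)}\big).
\]
Hence $D_{k+1}\le Ct_km_k^{1/2-1/q}\max_j\norm{f_j^{(k)}}_\mu+\rho\,\hat t_kD_k$, and \eqref{eq:net} follows.

For the converse, place a hard neuron with centered Gaussian inputs in the first layer. Follow it by a chain of single neurons with unit weights, which pruning leaves unchanged. For $L\ge2$, the two networks compute $\sigma(g_w)$ and $\sigma(g_{v^m})$. Since $u=\sigma(u)-\sigma(-u)$ and the input distribution is symmetric, $\norm{g_w-g_{v^m}}_\mu\le2\norm{\sigma(g_w)-\sigma(g_{v^m})}_\mu$.
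\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stop}]
If the algorithm stops with $m\ge3$ weights, then $\varepsilon<\sqrt{E_{m-1}}\le C\norm w_q(m-1)^{1/2-1/q}$ by Theorem~\ref{thm:main}(i) or Theorem~\ref{thm:mass}. Solving for $m$ gives the claim.
\end{proof}

\end{document}
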